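# Necessary and Sufficient Non-Random Conditions for the Central Limit Theorem and the Law of the Iterated Logarithm for Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Summary.** For countable classes of functions with bounded means, the empirical CLT and LIL are characterized by conditions that involve neither the sample nor its joint law. The new ingredient is a bracketing condition in which a bracket may be revised, at a price, whenever a point is exhibited at which it fails. A countable class of sets is Donsker if and only if it is pregaussian and its $\varepsilon$-rank, defined by a simple recursion, is $o(1/\varepsilon)$.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent with common law $P$ on $(S,\mathscr S)$, and let $P_n$ be their empirical measures. Throughout, $\mathscr F$ is a nonempty *countable* class of measurable real functions whose envelope $F=\sup_{f\in\mathscr F}|f|$ is finite everywhere. In the limit theorems we also assume $\sup_f|Pf|<\infty$. We write $\mathscr F\in\mathrm{CLT}(P)$ if $n^{1/2}(P_n-P)$ converges weakly in $\ell^\infty(\mathscr F)$ to a Radon limit. We write $\mathscr F\in\mathrm{CLIL}(P)$, respectively $\mathrm{BLIL}(P)$, if $(n/\ln\ln n)^{1/2}(P_n-P)$ is a.s. relatively compact, respectively bounded.

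The known conditions for $\mathscr F\in\mathrm{CLT}(P)$ are of two kinds. Those of the first kind are necessary and sufficient but random: they describe the trace of $\mathscr F$ on a typical sample (Giné and Zinn 1984; Talagrand 1987, 1988). The decomposition theorem of Bednorz and Martynek (2022) explains part of the empirical process by chaining, but leaves a term $E\sup_h\sum_{i\le n}|h(X_i)|$, again an integral against $P^n$. Park and Pham (2024) cover the samples on which such a supremum is large by explicit events of small total probability.

Conditions of the second kind are non-random but only sufficient. The main ones, both going back to Dudley (1978), are the Vapnik-Červonenkis (VC) property and bracketing; see Alexander (1987) and Ossiander (1987). Andersen, Giné, Ossiander and Zinn (1988), cited below as AGOZ, proved that $\mathscr F\in\mathrm{CLT}(P)$ if $t^2P(F>t)\to0$, $\mathscr F$ is pregaussian, and

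$$\sup_{t>0}t^2P\Big(\sup_{g\in\mathscr F:\,d_G(f,g)\le\varepsilon}|f-g|>t\Big)\le\varepsilon^2,\qquad f\in\mathscr F,\ \varepsilon>0, \tag{1.1}$$

where $d_G$ is the distance of some centered Gaussian process on $\mathscr F$ with bounded, $d_G$-uniformly continuous paths. Their first two hypotheses are necessary. The third is not.

We show that (1.1) can be replaced by a non-random condition which is also necessary. For a class of sets $\mathscr C$ it is easy to state. Put $\mathscr C_x^1=\{C\in\mathscr C:x\in C\}$ and $\mathscr C_x^0=\mathscr C\setminus\mathscr C_x^1$. Say that $\operatorname{rank}_\varepsilon\mathscr C\ge0$ if $\mathscr C$ is nonempty, and that

$$\operatorname{rank}_\varepsilon\mathscr C\ge k+1\iff P\{x:\operatorname{rank}_\varepsilon\mathscr C_x^0\ge k\text{ and }\operatorname{rank}_\varepsilon\mathscr C_x^1\ge k\}>\varepsilon. \tag{1.2}$$

For countable $\mathscr C$ we prove (Theorem 4.4)

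$$\mathscr C\in\mathrm{CLT}(P)\iff\mathscr C\text{ is pregaussian and }\lim_{\varepsilon\to0}\varepsilon\operatorname{rank}_\varepsilon\mathscr C=0 .$$

For functions all scales must be treated together, as with majorizing measures. At scale $2^{-j}$ one proposes a function $g$ and an exceptional set $U$, and claims that the unknown $f\in\mathscr F$ is within $2^{-j}$ of $g$ off $U$. If shown a point where the claim fails, one may change $g$ and $U$. Each such point costs $2^{-j}$, and the largest exceptional set used at this scale costs $2^{-j}nP(U)$. Let $\beta_n(\mathscr F)$ be the least total cost that can be guaranteed. The points shown are arbitrary, and $P$ enters only through the numbers $P(U)$. Our main result (Theorem 4.1) is that, for countable $\mathscr F\subset\mathscr L_2(P)$ with bounded means,

$$\mathscr F\in\mathrm{CLT}(P)\iff t^2P(F>t)\to0,\quad\mathscr F\text{ is pregaussian},\quad\beta_n(\mathscr F)=o(n^{1/2}).$$

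The same functional gives non-random characterizations of the LIL and of the law of large numbers. Like the majorizing measure condition, the condition on $\beta_n$ asks for the existence of an object. We verify it directly under (1.1), for VC classes of sets, and for a class without finite bracketing numbers. We also use it to show that, for Gaussian data, the time-dependent empirical process of Kuelbs, Kurtz and Zinn (2013) satisfies the CLT exactly when it is pregaussian.

Several of the ideas come from learning theory and combinatorics. Definition (1.2) is Littlestone's (1988) dimension, with "there is a point" replaced by "there is a set of points of measure greater than $\varepsilon$". Prediction with abstention, for VC classes and known $P$, was studied by Goel, Hanneke, Moran and Shetty (2023). For necessity we use an expected supremum as a potential, a device of Cover (1967) and of Rakhlin, Shamir and Sridharan (2012). The additional step is to pay for exceptional sets by removing noise from the potential, which makes the costs summable over scales. The resulting algorithm resembles those of the container method, in particular that of Campos and Samotij (2024). For sufficiency we combine truncated chaining with the counting argument of sample compression (Littlestone and Warmuth 1986). Plain counting loses a logarithm. We avoid the loss by running the bracketings for all smaller dyadic sample sizes simultaneously.

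Section 2 contains definitions and lemmas, Sect. 3 the two inequalities on which everything rests, Sect. 4 the CLT and the examples, and Sect. 5 the LIL.

As for notation, $C$ is a universal constant that may change from line to line, $\theta_j=2^{-j}$ for $j\in\mathbb Z$, and $P(F;F>t)=P(F1_{\{F>t\}})$. With $(\varepsilon_i)$ an independent Rademacher sequence,

$$R_n(\mathscr F)=E\sup_{f\in\mathscr F}\Big|\sum_{i\le n}\varepsilon_if(X_i)\Big|,\qquad e_n(\mathscr F)=\inf_{t>0}\,[\,t+nP(F;F>t)\,].$$

The sequence $R_n$ is nondecreasing and subadditive. Restricting $t$ to the values $\theta_j$ at most doubles $e_n$.

## 2. Some Basic Preliminaries

### (a) Adaptive Brackets

**2.1. Definition.** A *report* is a triple $(j,x,\sigma)\in\mathbb Z\times S\times\{-1,1\}$; $j$ is its *level*. A *history* is a finite, possibly empty, sequence of reports $h=((j_i,x_i,\sigma_i))_{i\le k}$ with $j_1\le\dots\le j_k$. Write $h_i$ for its first $i$ terms and put $j_0=-\infty$, $j_{k+1}=\infty$. A *position* is a pair $(h,j)$ with $j\in\mathbb Z$, $j\ge j_k$. The history $h$ *passes through* the positions $(h_i,j)$ with $0\le i\le k$ and $j_i\le j\le j_{i+1}$.

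An *adaptive bracketing* assigns to every position a real function $g_{h,j}$ on $S$ and a set $U_{h,j}\subset S$. For fixed $k$, levels and signs, $g_{h,j}(x)$ and $1_{U_{h,j}}(x)$ must be jointly measurable in $(x_1,\dots,x_k,x)$. The history $h$ is *correct for $f$* if

$$x_i\notin U_{h_{i-1},j_i}\quad\text{and}\quad\sigma_i(f-g_{h_{i-1},j_i})(x_i)>\theta_{j_i},\qquad i\le k .$$

Let $\mu_j(h)$ be the largest value of $P(U)$ over the positions of level $j$ through which $h$ passes, and put

$$\operatorname{cost}_n(h)=\sum_{i\le k}\theta_{j_i}+n\sum_{j\in\mathbb Z}\theta_j\mu_j(h).$$

Finally,

$$\beta_n(\mathscr F)=\inf\ \sup\{\operatorname{cost}_n(h):h\text{ is correct for some }f\in\mathscr F\},$$

the infimum being over all adaptive bracketings.

**2.2. Remarks.** 1. $\beta_n(\mathscr F)$ is nondecreasing in $n$ and in $\mathscr F$. It does not change if a fixed function is added to all members of $\mathscr F$.

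2. The *trivial pair* at level $j$ is $g=0$, $U=\{F>\theta_j\}$. It admits no correct report. If $\tau$ is a power of 2, using trivial pairs at all levels with $\theta_j\ge\tau$ costs at most $2nP(F;F>\tau)$.

The next two lemmas use the weighted majority principle (Littlestone and Warmuth 1994) in the following form. Given countably many pairs $(g_k,U_k)$ and weights $\alpha_k\ge0$ with sum 1, their *median* $(g,U)$ is defined by

$$g(x)=\inf\Big\{v:\sum_k\alpha_k1_{\{g_k(x)\le v\}}\ge\tfrac12\Big\},\qquad U=\Big\{\sum_k\alpha_k1_{U_k}>\tfrac14\Big\}.$$

Then

$$P(U)\le4\sum_k\alpha_kP(U_k). \tag{2.1}$$

Say that $(j,x,\sigma)$ *refutes* $k$ if $x\notin U_k$ and $\sigma(g-g_k)(x)\ge0$. If $x\notin U$, the refuted indices have total weight at least $1/4$. A report that is correct for $f$ against $(g,U)$ is also correct for $f$ against every refuted pair.

**2.3. Lemma.** *For each $j$ let $\nu_j$ be a subprobability on a countable set of measurable pairs $(g,U)$. Suppose that for each $f\in\mathscr F$ one of these pairs satisfies $|f-g|\le\theta_j$ off $U$ and $\ln(1/\nu_j\{(g,U)\})+nP(U)\le c_j(f)$. Then*

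$$\beta_n(\mathscr F)\le8\sup_{f\in\mathscr F}\sum_j\theta_jc_j(f).$$

*Proof.* At level $j$ give each pair the mass $\nu_j\{(g,U)\}e^{-nP(U)}$. Let $W\le1$ be the total mass of the pairs not yet refuted at this level, and announce their median for the normalized masses. (If $W=0$, announce $(0,S)$.)

If the history is correct for $f$, the pair associated with $f$ is never refuted, so $W\ge e^{-c_j(f)}$. Each report multiplies $W$ by at most $3/4$, so there are at most $4c_j(f)$ reports of level $j$. By Jensen's inequality,

$$\sum_k\alpha_knP(U_k)\le\ln\sum_k\alpha_ke^{nP(U_k)}\le\ln(1/W)\le c_j(f).$$

Hence $n\mu_j(h)\le4c_j(f)$ by (2.1). □

**2.4. Lemma.** *If $\mathscr F=\bigcup_{k\le N}\mathscr F^k$, then $\beta_n(\mathscr F)\le12\max_k\beta_n(\mathscr F^k)+Ce_n(\mathscr F)\ln2N$.*

*Proof.* Fix $b>\max_k\beta_n(\mathscr F^k)$ and, for each $\mathscr F^k$, an adaptive bracketing of cost at most $b$. Let $\tau=\theta_{j_*}$ and use trivial pairs at levels $j\le j_*$.

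At levels $j>j_*$ run all $N$ bracketings, each with its own history. Let $c_k$ be the cost incurred by the $k$-th at levels above $j_*$, up to and including its present position. Announce the median of the $N$ present pairs, with weights $\alpha_k$ proportional to $e^{-c_k/\tau}$. Append each report to the histories of the indices it refutes.

Consider a history correct for some $f\in\mathscr F$, and let

$$L=-\tau\ln\sum_ke^{-c_k/\tau}.$$

This quantity starts at $-\tau\ln N$ and never decreases. It never exceeds $b$, because $c_k\le b$ whenever $f\in\mathscr F^k$. A report of level $j$ raises $L$ by at least $\frac\tau4(1-e^{-\theta_j/\tau})\ge\theta_j/8$.

Moreover $L$ is a concave function of $(c_k)$ with gradient $(\alpha_k)$. Let $c_k'$ and $L'$ be the values at the end of level $j-1$. At every position of level $j$, (2.1) gives

$$n\theta_jP(U)\le4\sum_k\alpha_k(c_k-c_k')\le4(L-L').$$

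The total cost is therefore at most $12(b+\tau\ln N)+2nP(F;F>\tau)$. Now optimize over $j_*$. □

### (b) The Gaussian Term

For a countable $\mathscr G\subset\mathscr L_2(P)$ let $\omega(\mathscr G)$ be the expected supremum over $\mathscr G$ of the absolute value of the isonormal Gaussian process of $L_2(P)$. Put

$$K_n(\mathscr F)=\inf_{\mathscr G}\Big[n^{1/2}\omega(\mathscr G)+n\sup_{f\in\mathscr F}\inf_{g\in\mathscr G}P|f-g|\Big].$$

Thus $K_n(\mathscr F)\le n^{1/2}\omega(\mathscr F)$ if $\mathscr F\subset\mathscr L_2(P)$. By the majorizing measure theorem (see Talagrand 2021), there are sets $T_q\subset\mathscr G\cup\{0\}$ with $T_0=\{0\}$, $\#T_q\le2^{2^q}$ and

$$\sup_{g\in\mathscr G}\sum_{q\ge0}2^{q/2}d(g,T_q)\le C\omega(\mathscr G), \tag{2.2}$$

where $d$ is the $L_2(P)$ distance. The reverse inequality holds, up to a constant, for any such sets. So $K_n$ is determined up to constants by the $L_1(P)$ and $L_2(P)$ distances.

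**2.5. Lemma.** *Let $a>K_n(\mathscr F)$ and $2a\le\theta_{j_*}<4a$. There are a subprobability $\nu$ on a countable set of measurable functions, and maps $\pi_j$, $j\ge j_*$, from $\mathscr F$ into this set, such that $\pi_{j_*}f=0$ and*

$$\sup_{f\in\mathscr F}\sum_{j\ge j_*}\theta_jD_j(f)\le Ca,\qquad D_j(f):=1+\ln\frac1{\nu\{\pi_jf\}}+nP\big(1\wedge\theta_j^{-2}|f-\pi_jf|^2\big).$$

*Proof.* Choose $\mathscr G$ with $n^{1/2}\omega(\mathscr G)<a$ such that each $f$ has a companion $g\in\mathscr G$ with $nP|f-g|<a$. Take $T_q$ as in (2.2) and put $\nu=\sum_q2^{-q-1-2^q}\sum_{t\in T_q}\delta_t$.

Let $q(j)$ be the least $q$ with $n^{1/2}d(g,T_q)\le\theta_j2^{q/2}$, and let $\pi_jf$ be a point of $T_{q(j)}$ nearest to $g$. Since $n^{1/2}\|g\|_2\le2a$, we have $q(j_*)=0$. Also

$$D_j(f)\le C2^{q(j)}+2nP\big(1\wedge\theta_j^{-2}|f-g|^2\big).$$

If $q(j)=q\ge1$, then $\theta_j<n^{1/2}2^{-(q-1)/2}d(g,T_{q-1})$. Summing a geometric series for each $q$ and using (2.2) gives $\sum_{j\ge j_*}\theta_j2^{q(j)}\le Ca$. For the other term use $\sum_j\theta_j(1\wedge v^2/\theta_j^2)\le4|v|$. □

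### (c) The Central Limit Theorem

Let $\mathscr F\subset\mathscr L_2(P)$ have bounded means, and put $\mathscr F_\delta=\{f-g:f,g\in\mathscr F,\ \|f-g\|_2\le\delta\}$. The class is *pregaussian* if the centered Gaussian process with covariance $Pfg-PfPg$ has a version whose paths are bounded and uniformly continuous for its own distance. In that case $\mathscr F$ is totally bounded in $L_2(P)$ and $\omega(\mathscr F_\delta)\to0$ as $\delta\to0$. We use two standard facts; see van der Vaart and Wellner (1996, Sect. 2.3) and AGOZ (Theorem 2.9).

**2.6. Proposition.** (a) *If $\mathscr F\in\mathrm{CLT}(P)$, then $\mathscr F$ is pregaussian, $t^2P(F>t)\to0$, and $\lim_{\delta\to0}\limsup_nn^{-1/2}R_n(\mathscr F_\delta)=0$.*

(b) *Suppose that for every $\delta>0$ there is a map $\varphi:\mathscr F\to\mathscr F$ with finite range such that $\sup_f\|f-\varphi f\|_2\le\delta$ and $\limsup_nn^{-1/2}R_n(\{f-\varphi f:f\in\mathscr F\})\le\delta$. Then $\mathscr F\in\mathrm{CLT}(P)$.*

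Note also that $t^2P(F>t)\to0$ implies $nP(F;F>\eta n^{1/2})=o(n^{1/2})$ for every $\eta>0$, and hence $e_n=o(n^{1/2})$.

## 3. The Basic Inequalities

**3.1. Theorem.** *For every countable class $\mathscr F$ and $n=2^M$,*

$$R_n\le C\Big(e_n+K_n+\sum_{m=0}^M(M-m+1)\beta_{2^m}\Big).$$

**3.2. Theorem.** *For every countable class $\mathscr F$ and every $n$,*

$$e_n\le8R_n,\qquad\beta_n\le80R_n,\qquad K_n\le CR_n .$$

The bound on $K_n$ follows from the theorem of Bednorz and Martynek. It is not needed for the CLT.

*Proof of Theorem 3.1.* Assume the right side is finite. Fix $a>e_n+K_n$ and $b_m>\beta_{2^m}$, and put $B=\sum_m(M-m+1)b_m$. Take $j_*,\nu,\pi_j$ from Lemma 2.5 and put $\tau=\theta_{j_*}$. Then $nP(F;F>\tau)\le a$.

By monotone convergence it suffices to bound $R_n(\mathscr F')$ for finite $\mathscr F'\subset\mathscr F$. Choose $f\in\mathscr F'$ and $s=\pm1$, as measurable functions of $(X_i,\varepsilon_i)_{i\le n}$, so as to maximize $s\sum_i\varepsilon_if(X_i)$. Thus $f$ is random from now on.

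For functions $t,t'$ put $\Delta_j(t,t')=(t-t')1_{\{|t-t'|\le12\theta_j\}}$. Write

$$\Delta_j=\Delta_j(\pi_jf,\pi_{j-1}f),\qquad A_j=\{|f-\pi_jf|>4\theta_j\}.$$

We claim that

$$\Big|f-\sum_{j>j_*}\Delta_j\Big|\le13F1_{\{F>\tau\}}+32\sum_{j>j_*}\theta_j1_{A_j}. \tag{3.1}$$

This is clear where $F>\tau$, since $\sum|\Delta_j|\le12\tau$. Let $F(x)\le\tau$, so that $x\notin A_{j_*}$. If $x$ lies in no $A_j$, the series telescopes to $f(x)$. If $j$ is the first index with $x\in A_j$, the earlier terms add up to $\pi_{j-1}f(x)$, which is within $8\theta_j$ of $f(x)$. The remaining terms contribute at most $24\theta_j$. This proves (3.1).

With $N_j=\#\{i\le n:X_i\in A_j\}$ we obtain

$$R_n(\mathscr F')\le13a+\mathrm I+32\,\mathrm{II},\qquad\mathrm I=\sum_{j>j_*}E\,s\sum_i\varepsilon_i\Delta_j(X_i),\qquad\mathrm{II}=\sum_{j>j_*}\theta_jEN_j. \tag{3.2}$$

For both terms we use the following observation. If a countable family of random variables satisfies $\sum_\alpha Ee^{Z_\alpha}\le1$, then

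$$E\sup_\alpha Z_\alpha^+\le1. \tag{3.3}$$

*Estimation of* I. Since $\cosh v\le1+v^2$ for $|v|\le1$, (3.3) applies to the variables

$$\frac{s'}{12\theta_j}\sum_i\varepsilon_i\Delta_j(t,t')(X_i)-nP\Big(\frac{\Delta_j(t,t')}{12\theta_j}\Big)^2+\ln\frac{\nu\{t\}\nu\{t'\}}2,$$

indexed by $s'=\pm1$ and by atoms $t,t'$ of $\nu$. Also $nP(\Delta_j/12\theta_j)^2\le2D_j(f)+2D_{j-1}(f)$. So the $j$-th term of I is at most $C\theta_jE[D_j(f)+D_{j-1}(f)]$, and $\mathrm I\le Ca$.

*Estimation of* II. *Step 1: running the bracketings together.* For $0\le m\le M$ fix an adaptive bracketing $(g^m,U^m)$ under which every history correct for a member of $\mathscr F$ has $\operatorname{cost}_{2^m}\le b_m$.

A *state* consists of a level $j$ and histories $h^0,\dots,h^M$ such that each $(h^m,j)$ is a position. In a given state, let $m(x)$ be the least $m$ with $x\notin U^m_{h^m,j}$, and let $m(x)=\infty$ if there is none. If $m(x)=m<\infty$, put

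$$g(x)=g^m_{h^m,j}(x),\qquad p(x)=2^{m-M}.$$

Otherwise put $p(x)=0$. Since $m(x)=m\ge1$ forces $x\in U^{m-1}_{h^{m-1},j}$,

$$nPp\le1+2\sum_{m<M}2^mP(U^m_{h^m,j}). \tag{3.4}$$

To *submit* $(x,\sigma)$ means to append $(j,x,\sigma)$ to $h^{m(x)}$; nothing happens if $m(x)=\infty$. Call $x$ an *error* if $m(x)<\infty$ and $|f(x)-g(x)|>\theta_j$.

Let $Y_{j,i}$ be independent with law $P$, and independent of the $X$'s and $\varepsilon$'s. Start with empty histories and go through the steps $(j,i)$, $j>j_*$, $1\le i\le n$, in lexicographic order. At step $(j,i)$ the level is $j$, and we do the following.

- If the index $i$ is unused and $X_i$ is an error, submit $X_i$ with the sign of $(f-g)(X_i)$, and declare $i$ used.
- Otherwise, if $Y_{j,i}$ is an error, submit it with the sign of $(f-g)(Y_{j,i})$.
- Otherwise do nothing.

All the histories remain correct for $f$. Let $k_{j,m}$ be the number of reports appended to $h^m$ at level $j$, and let $\mu_{j,m}$ be the largest value of $P(U^m)$ met at that level. Then

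$$\sum_{j>j_*}\theta_jH_j\le B,\qquad\text{where }H_j:=\sum_m(M-m+1)(k_{j,m}+2^m\mu_{j,m}). \tag{3.5}$$

*Step 2: weighting the possible runs.* Fix $J>j_*$. A *record* $r$ assigns to each step $(j,i)$ with $j\le J$ one of five instructions: do nothing, submit $(X_i,\pm1)$, or submit $(Y_{j,i},\pm1)$. We require that no variable $X_i$ be submitted twice.

Following the instructions of a fixed record generates a sequence of states without any reference to $f$. These states depend only on the submitted variables, which are independent with law $P$. Put

$$Q(r)=\prod_{\text{steps}}e^{-Pp}\prod_{\text{submitted }z}\frac{p(z)}4,$$

where each factor is computed in the state preceding the step in question. Then

$$\sum_rEQ(r)\le1. \tag{3.6}$$

To see this, write $EQ(r)$ as an integral with one variable of law $P$ for each submission. Extend the sum to all sequences of instructions. Now sum and integrate over the last step, then over the one before, and so on. Each step contributes a factor $e^{-Pp}(1+Pp)\le1$.

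Let $r^*$ be the random record produced in Step 1. A submission to $h^m$ has $\ln(4/p(z))=(M-m+2)\ln2$. Together with (3.4) this gives

$$\ln\frac1{Q(r^*)}\le\sum_{j_*<j\le J}(1+2H_j). \tag{3.7}$$

*Step 3: counting the points of $A_J$.* For a record $r$ and an atom $t$ of $\nu$, let

$$V_i(r,t)=\{m=\infty\}\cup\{m<\infty,\ |g-t|>3\theta_J\},$$

computed in the state preceding step $(J,i)$. Let $I(r)$ be the set of $i$ such that $r$ submits $X_i$, and put

$$N(r,t)=\#\{i\notin I(r):X_i\in V_i(r,t)\}.$$

The variables $X_i$, $i\notin I(r)$, are independent of the submitted ones. So, conditionally on the latter, $e^{N(r,t)}$ has mean at most $\exp(2\sum_{i\le n}P(V_i(r,t)))$. In view of (3.6), inequality (3.3) applies to

$$N(r,t)-2\sum_{i\le n}P(V_i(r,t))+\ln\big(Q(r)\nu\{t\}\big). \tag{3.8}$$

Now take $r=r^*$ and $t=\pi_Jf$. If $i\notin I(r^*)$, then $X_i$ was not an error at step $(J,i)$. For such $i$, $X_i\in A_J$ implies $X_i\in V_i$. Hence

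$$N_J\le N(r^*,\pi_Jf)+\sum_{j_*<j\le J}H_j. \tag{3.9}$$

Let $E_i$ be the set of errors in the state preceding step $(J,i)$. Then

$$V_i\subset U^M\cup\{|f-\pi_Jf|>2\theta_J\}\cup E_i .$$

The variable $Y_{J,i}$ is independent of $f$ and of that state, taken jointly. Whenever $Y_{J,i}\in E_i$, some report is appended at step $(J,i)$. Therefore $E\sum_iP(E_i)\le E\sum_mk_{J,m}$, and

$$E\sum_iP(V_i)\le E[H_J+D_J(f)]. \tag{3.10}$$

Combining (3.7)–(3.10), we get

$$EN_J\le C\,E\Big[D_J(f)+\sum_{j_*<j\le J}(1+H_j)\Big].$$

Multiply by $\theta_J$ and sum. Since $\sum_{J\ge j}\theta_J=2\theta_j$, Lemma 2.5 and (3.5) give $\mathrm{II}\le C(a+B)$. The theorem follows from (3.2). □

*Proof of Theorem 3.2.* Assume $R_n<\infty$, so that $PF<\infty$.

*The bound on $e_n$.* Let $v=E\max_{i\le n}F(X_i)$. Lévy's inequality gives $v\le2R_n$. If $t>2v$, then $\max_iF(X_i)\le t$ with probability at least $1/2$. Considering the event that exactly one $F(X_i)$ exceeds $t$, we find $v\ge\frac12nP(F;F>t)$. So $e_n\le4v\le8R_n$.

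*The bound on $\beta_n$.* For measurable $\lambda:S\to[0,1]$, let $\xi_\lambda$ be the signed measure obtained by attaching independent random signs to the points of a Poisson process of intensity $n\lambda\,dP$. For a finite signed sum $y$ of point masses put

$$\Psi(y,\lambda)=E\sup_{f\in\mathscr F}(y+\xi_\lambda)(f).$$

The function $\Psi$ is convex in $y$. By Jensen's inequality it is nondecreasing in $\lambda$, and $\Psi(y,\lambda)\ge y(f)$ for all $f\in\mathscr F$. Since $R_k\le\lceil k/n\rceil R_n$, we have $\Psi(0,\lambda)\le2R_n$. Define

$$u(x)=\Psi(y+\delta_x,\lambda)-\Psi(y,\lambda),\qquad\ell(x)=\Psi(y,\lambda)-\Psi(y-\delta_x,\lambda),$$

and $w_{y,\lambda}=u-\ell$. Then $0\le w_{y,\lambda}\le2F$.

Fix $\tau=\theta_{j_*}$. Use trivial pairs at levels $j\le j_*$, and ignore reports of those levels. Then start from $y=0$, $\lambda=1_{\{F\le\tau\}}$, and put $\eta_j=\theta_j/(4n\tau)$. On entering a level $j>j_*$, and again after each report of that level, proceed as follows.

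> Let $Z=\{\lambda>0,\ w_{y,\lambda}>\theta_j\}$. If $nP(Z)>1$, replace $\lambda$ by $\lambda-\eta_j1_Z$ and repeat. Otherwise announce $g=(u+\ell)/2$ and $U=\{\lambda=0\}\cup Z$.

A report $(j,x,\sigma)$ replaces $y$ by $y+\sigma\delta_x$.

At level $j$ the values of $\lambda$ are integer multiples of $\eta_j$, so $\lambda$ stays nonnegative. Each replacement lowers $P\lambda$ by more than $\eta_j/n$, so the loop ends after at most $n/\eta_j$ rounds. Joint measurability follows from Fubini's theorem and the countability of $\mathscr F$. We have thus defined an adaptive bracketing.

Let $h$ be correct for $f\in\mathscr F$. We follow the quantity

$$\Gamma=\Psi(y,\lambda)-y(f),$$

which starts at no more than $2R_n$ and is never negative.

*A report of level $j$ lowers $\Gamma$ by at least $\theta_j/2$.* Indeed $x\notin U$, so $u(x)-\ell(x)\le\theta_j$. If $\sigma=1$, then $f(x)>g(x)+\theta_j\ge u(x)+\theta_j/2$, and $\Gamma$ changes by $u(x)-f(x)$. If $\sigma=-1$, then $f(x)<\ell(x)-\theta_j/2$, and $\Gamma$ changes by $f(x)-\ell(x)$.

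*Replacing $\lambda$ by $\lambda'=\lambda-\eta_j1_Z$ lowers $\Gamma$ by at least $\theta_j\kappa/8$, where $\kappa=n\eta_jP(Z)$.* In law, $\xi_\lambda=\xi_{\lambda'}+\zeta$, where $\zeta$ is an independent signed Poisson process of total intensity $\kappa\le\theta_j/(4\tau)$. On $Z$ we have $F\le\tau$, so

$$\theta_j<w_{y,\lambda}=Ew_{y+\zeta,\lambda'}\le w_{y,\lambda'}+2\tau\kappa\le w_{y,\lambda'}+\theta_j/2 .$$

Given the points of $\zeta$, the mean of $\Psi(y+\zeta,\lambda')-\Psi(y,\lambda')$ over the signs is nonnegative. Keeping only the event that $\zeta$ has exactly one point gives

$$\Psi(y,\lambda)-\Psi(y,\lambda')\ge e^{-\kappa}n\eta_j\int_Z\tfrac12w_{y,\lambda'}\,dP\ge\theta_j\kappa/8,$$

as claimed.

Let $\kappa_j$ be the total decrease of $nP\lambda$ at level $j$. The two estimates give

$$\tfrac12\sum_i\theta_{j_i}+\tfrac18\sum_{j>j_*}\theta_j\kappa_j\le2R_n .$$

On the other hand, for $j>j_*$,

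$$n\mu_j(h)\le nP(F>\tau)+\sum_{j_*<j'\le j}\kappa_{j'}+1 .$$

With Remark 2.2(2), this yields $\operatorname{cost}_n(h)\le32R_n+3[\tau+nP(F;F>\tau)]$. Optimizing over $j_*$, we get $\beta_n\le32R_n+6e_n\le80R_n$.

*The bound on $K_n$.* We use the following part of the theorem of Bednorz and Martynek (2022); see also Talagrand (2021, Theorem 6.8.3). Every countable class $\mathscr H$ of centered functions in $\mathscr L_2(P)$ is contained in a sum $\mathscr H_1+\mathscr H_2$ with

$$n^{1/2}\omega(\mathscr H_1)+E\sup_{h\in\mathscr H_2}\sum_{i\le n}|h(X_i)|\le C\,E\sup_{h\in\mathscr H}\Big|\sum_{i\le n}h(X_i)\Big| .$$

Put $f^t=f1_{\{F\le t\}}$ and apply this to $\mathscr H=\{f^t-Pf^t\}$. By symmetrization and contraction the right side is at most $CR_n$. Jensen's inequality gives $n^{1/2}\sup_f|Pf^t|\le CR_n$ and $n\sup_{\mathscr H_2}P|h|\le CR_n$. Adding the constants $Pf^t$ to the members of $\mathscr H_1$, we get $K_n\le CR_n+nP(F;F>t)$. Let $t\to\infty$. □

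Because of the sum over $m$ in Theorem 3.1, the two bounds need not match for a single $n$. They do match for all the usual normalizations.

**3.3. Corollary.** *Let $a_n>0$ be nondecreasing, with $ca_n\le a_{2n}\le c'a_n$ for all large $n$, where $1<c\le c'<\infty$. Then $R_n=O(a_n)$ if and only if $e_n+K_n+\beta_n=O(a_n)$. The same holds with $o$ in place of $O$.*

*Proof.* Use Theorems 3.1 and 3.2, the monotonicity of $R_n$ and $\beta_n$, and $\sum_{l\ge0}(l+1)c^{-l}<\infty$. □

## 4. The Central Limit Theorem

### (a) Classes of Functions

**4.1. Theorem.** *Let $\mathscr F\subset\mathscr L_2(P)$ be countable, with finite envelope $F$ and $\sup_f|Pf|<\infty$. Then $\mathscr F\in\mathrm{CLT}(P)$ if and only if*

(i) $t^2P(F>t)\to0$ *as* $t\to\infty$,

(ii) $\mathscr F$ *is pregaussian, and*

(iii) $\beta_n(\mathscr F)=o(n^{1/2})$.

*Proof.* Conditions (i) and (ii) are necessary, so assume them. Then $e_n(\mathscr F)=o(n^{1/2})$. Given $\delta>0$, partition $\mathscr F$ into nonempty classes $\mathscr F^1,\dots,\mathscr F^N$ of $L_2(P)$-diameter at most $\delta$. Pick $f_k\in\mathscr F^k$ and put

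$$\mathscr H=\bigcup_k(\mathscr F^k-f_k)\subset\mathscr F_\delta .$$

Suppose (iii) holds. The envelope of $\mathscr H$ is at most $2F$, so $e_n(\mathscr H)=o(n^{1/2})$. Remark 2.2(1) and Lemma 2.4 give $\beta_n(\mathscr H)=o(n^{1/2})$. By Theorem 3.1 and the monotonicity of $R_n$,

$$\limsup_nn^{-1/2}R_n(\mathscr H)\le C\omega(\mathscr F_\delta).$$

The right side tends to 0 with $\delta$, so Proposition 2.6(b) applies.

Conversely, let $\mathscr F\in\mathrm{CLT}(P)$. By Theorem 3.2, $\beta_n(\mathscr F^k)=\beta_n(\mathscr F^k-f_k)\le80R_n(\mathscr F_\delta)$. Lemma 2.4 gives

$$\limsup_nn^{-1/2}\beta_n(\mathscr F)\le C\limsup_nn^{-1/2}R_n(\mathscr F_\delta).$$

Let $\delta\to0$ and use Proposition 2.6(a). □

**4.2. Example.** *The theorem of AGOZ.* We check directly that (i) and (1.1) imply (iii). By the majorizing measure theorem (AGOZ, Theorem 2.5), there are a probability $\nu$ on $\mathscr F$ and maps $\varphi_q:\mathscr F\to\mathscr F$, $q\ge1$, with $d_G(f,\varphi_qf)\le2^{-q}$, such that

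$$s_k:=\sup_f\sum_{q\ge k}2^{-q}\gamma_q(f),\qquad\gamma_q(f):=\big[\ln(2^q/\nu\{\varphi_qf\})\big]^{1/2},$$

is finite and tends to 0 as $k\to\infty$.

Fix $k$ and $\eta>0$. At levels with $\theta_j>\eta n^{1/2}$ use only the trivial pair. At the other levels, for $q\ge1$ and $g\in\mathscr F$, give mass $2^{-q}\nu\{g\}$ to the pair consisting of $g$ and

$$U=\Big\{\sup_{f:\,d_G(f,g)\le2^{-q}}|f-g|>\theta_j\Big\}.$$

By (1.1), $P(U)\le4^{-q}/\theta_j^2$.

Given $f$, put $t_q=n^{1/2}2^{-q}/\gamma_q(f)$. At level $j$ use $g=\varphi_qf$, with the least $q\ge k$ such that $\theta_j>t_{q+1}$. In Lemma 2.3 we may then take $c_j(f)=\gamma_q(f)^2+n4^{-q}/\theta_j^2$, and we have $\theta_j\le t_q$ if $q>k$. Summing geometric series gives

$$\beta_n\le C\Big[nP(F;F>\eta n^{1/2})+\eta n^{1/2}\sup_f\gamma_k(f)^2+n^{1/2}s_k\Big].$$

Divide by $n^{1/2}$ and let $n\to\infty$, then $\eta\to0$, then $k\to\infty$.

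### (b) Classes of Sets

Let $\mathscr C$ be a nonempty countable class of measurable sets, identified with their indicators. By induction on $k$ and Fubini's theorem, the property

$$\operatorname{rank}_\varepsilon\{C\in\mathscr C:1_C(x_i)=b_i,\ i\le r\}\ge k$$

is measurable in $(x_1,\dots,x_r)$, so (1.2) makes sense. The property $\operatorname{rank}_\varepsilon\mathscr C\ge k$ persists if $\mathscr C$ is enlarged or if $\varepsilon$ or $k$ is decreased. The rank is the supremum of the $k$ for which it holds; the empty class has rank $-1$.

**4.3. Proposition.** *Let $\rho_n=\inf_{\varepsilon>0}(\operatorname{rank}_\varepsilon\mathscr C+n\varepsilon)$. Then $\rho_n/8\le\beta_n(\mathscr C)\le\rho_n/2$.*

*Proof.* Fix $\varepsilon$ with $\operatorname{rank}_\varepsilon\mathscr C<\infty$. At levels $j\le1$ take $g=1/2$ and $U=\emptyset$; no correct report is possible. At levels $j\ge2$ let $\mathscr D$ be the class of $C\in\mathscr C$ with $1_C(x_i)=(1+\sigma_i)/2$ for all reports so far, and let $r$ be its rank. Take

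$$U=\{x:\operatorname{rank}_\varepsilon\mathscr D_x^0\ge r,\ \operatorname{rank}_\varepsilon\mathscr D_x^1\ge r\},\qquad g(x)=1_{\{\operatorname{rank}_\varepsilon\mathscr D_x^1\ge r\}}.$$

Along a correct history $\mathscr D$ stays nonempty, $P(U)\le\varepsilon$, and each report lowers $r$. So the cost is at most $\frac14\operatorname{rank}_\varepsilon\mathscr C+\frac12n\varepsilon$.

Conversely, take an adaptive bracketing of cost at most $b$, where $b>0$, and put $\varepsilon=4b/n$. At every position of level 2 reached by a correct history, $P(U)\le\varepsilon$. If $\operatorname{rank}_\varepsilon\mathscr C\ge k\ge1$, there is therefore $x\notin U$ such that both $\mathscr C_x^0$ and $\mathscr C_x^1$ have rank at least $k-1$. One of the values 0 and 1 differs from $g(x)$ by at least $1/2$. Make the corresponding report and pass to the corresponding subclass. Repeating this gives a correct history with $k$ reports of level 2. Hence $k\le4b$, and $\rho_n\le8b$. □

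**4.4. Theorem.** *A countable class of measurable sets $\mathscr C$ belongs to $\mathrm{CLT}(P)$ if and only if it is pregaussian and $\varepsilon\operatorname{rank}_\varepsilon\mathscr C\to0$ as $\varepsilon\to0$.*

*Proof.* By Theorem 4.1 and Proposition 4.3, we must show that the rank condition is equivalent to $\rho_n=o(n^{1/2})$. In one direction take $\varepsilon=\delta n^{-1/2}$ with $\delta$ small. In the other, $\rho_n<\delta n^{1/2}$ implies $\operatorname{rank}_\varepsilon\mathscr C\le\delta n^{1/2}$ for all $\varepsilon\ge\delta n^{-1/2}$. Taking $n=\lceil\delta^2/\varepsilon^2\rceil$ gives $\limsup_{\varepsilon\to0}\varepsilon\operatorname{rank}_\varepsilon\mathscr C\le\delta^2$. □

**4.5. Examples.** 1. *If $\mathscr C$ has VC dimension $v\ge1$, then $\operatorname{rank}_\varepsilon\mathscr C\le Cv\ln(2/\varepsilon)$ for every $P$ and $0<\varepsilon<1$.*

Let $B_N$ be binomial with parameters $N$ and $\varepsilon$. Condition on $X_1$ and use induction on $N$. This shows that a class of rank at least $k$ has, on average, at least $E2^{B_N\wedge k}$ traces on $X_1,\dots,X_N$. For $N=\lceil k/\varepsilon\rceil$ this number is at least $2^{k-1}$. If $k\ge v$, Sauer's lemma gives $2^{k-1}\le(2ek/\varepsilon v)^v$, and the bound follows.

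2. *If $\sum_{C\in\mathscr C}P(C)^r\le\varepsilon^r$ for an integer $r\ge1$, then $\operatorname{rank}_\varepsilon\mathscr C<r$.*

For $r=1$ the union of the class has measure at most $\varepsilon$. For $r>1$, Markov's inequality gives $\sum_{C\in\mathscr C_x^1}P(C)^{r-1}\le\varepsilon^{r-1}$ for all $x$ outside a set of measure at most $\varepsilon$, and induction applies.

In particular, let $C_k$ be independent sets with $P(C_k)=1/k$, a classical Donsker class (see Dudley 1999). The sets with $k>n^2$ form a class of $1/n$-rank at most 1, so $\beta_n=O(\ln n)$ by Lemma 2.4. Fixed brackets cannot achieve this. If the bound in Lemma 2.3 is finite, only finitely many pairs are used at level 2. One of them serves a subfamily with $\sum P(C_k)=\infty$, and so has $P(U)=1$. That bound is therefore at least of order $n$. By Example 4.2, (1.1) fails for this class.

### (c) Time-Dependent Gaussian Data

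Kuelbs, Kurtz and Zinn (2013) used the theorem of AGOZ to obtain sufficient conditions for the CLT over the sets $\{\xi_t\le y\}$, where $\xi$ is a stochastic process. For Gaussian $\xi$ we obtain a necessary and sufficient one.

**4.6. Lemma.** *Let $Z$ and $Y$ be independent random elements on $(S,\mathscr S,P)$, where $Y$ is real with density at most 1. Let $\mathscr H$ be a countable class of functions of $Z$ with finite envelope, and let $\mathscr C$ consist of the sets $\{Y\le h\}$, $h\in\mathscr H$. If $\varepsilon>0$ and $\varepsilon\ge8R_N(\mathscr H)/N$, then $\operatorname{rank}_\varepsilon\mathscr C\le N$.*

*Proof.* Put $R=\varepsilon N/4$. Let $G$ be an independent geometric variable on $\{0,1,\dots\}$ with mean $N$, and define

$$\Phi(y)=\sup_hy(h),\qquad\Psi(y)=E\Phi\Big(y+\sum_{i\le G}\varepsilon_i\delta_{X_i}\Big).$$

Then $\Phi\le\Psi\le\Phi+2R_N(\mathscr H)\le\Phi+R$. Define $u\ge\ell$ from $\Psi$ as in the proof of Theorem 3.2; they are functions of $Z$. By the lack of memory of $G$,

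$$\tfrac12P(u-\ell)=E\Psi(y+\varepsilon_1\delta_{X_1})-\Psi(y)=\frac{\Psi(y)-\Phi(y)}N\le\frac RN .$$

So $U=\{\ell-R/N\le Y\le u+R/N\}$ has measure at most $\varepsilon$.

Suppose the rank is at least $k\ge1$, and start from $y=0$. Choose $x\notin U$ that splits the class into two parts of rank at least $k-1$. If $Y(x)>u(x)+R/N$, keep the $h$ with $h(x)\ge Y(x)$ and add $\delta_x$ to $y$. Otherwise keep the $h$ with $h(x)<Y(x)$ and subtract $\delta_x$ from $y$. After $k$ such steps some $h$ remains. Each step has lowered $\Psi(y)-y(h)$ by at least $R/N$. This quantity starts at no more than $R$ and is nonnegative, so $k\le N$. □

**4.7. Theorem.** *Let $P$ be the law of a centered Gaussian process $(\xi_t)_{t\in T}$ with unit variances, on any countable set $T$. The class $\mathscr C$ of sets $\{\xi_t\le y\}$, $t\in T$, $y\in\mathbb Q$, belongs to $\mathrm{CLT}(P)$ if and only if it is pregaussian.*

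*Proof.* Suppose $\mathscr C$ is pregaussian, and let $d(s,t)=\|\xi_s-\xi_t\|_2$. The sets $\{\xi_s\le0\}$ and $\{\xi_t\le0\}$ differ by measure at least $d(s,t)/\pi$. Sudakov's minoration for continuous processes (Ledoux and Talagrand 1991, Sect. 3.3) therefore gives $\varepsilon\ln N(\varepsilon,T,d)\to0$, where $N(\varepsilon,T,d)$ is the covering number. By Dudley's entropy bound,

$$A:=E\sup_t|\xi_t|<\infty,\qquad\sup_sE\sup_{t:\,d(s,t)\le\varepsilon}|\xi_t-\xi_s|=o(\varepsilon^{1/2}). \tag{4.1}$$

Fix $\delta\in(0,1)$ and put $\varepsilon=\delta n^{-1/2}$, $N=\lceil\delta n^{1/2}\rceil$. Assign each $t$ to a point $s$ of a minimal $\varepsilon$-net. Then $r_t=E\xi_s\xi_t\in[1-\varepsilon^2/2,1]$, and the process $Z_t=\xi_t-r_t\xi_s$ is independent of $\xi_s$. If $|y|\le1/\varepsilon$, let $y_0\in\varepsilon\mathbb Z$ be nearest to $y/r_t$, and write

$$\{\xi_t\le y\}=\{\xi_s-y_0\le h\},\qquad h=y/r_t-y_0-Z_t/r_t .$$

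Group these sets according to $(s,y_0)$. By (4.1), and because a signed sum of $N$ independent copies of $Z$ has the law of $N^{1/2}Z$, the functions $h$ in a group satisfy $R_N=N^{1/2}o(\varepsilon^{1/2})$, uniformly over the groups. Since $\varepsilon/N\le1/n$, we get $R_N/N=o(n^{-1/2})$. By Lemma 4.6 and Proposition 4.3, each group has $\beta_n\le N+o(n^{1/2})$.

Form two more groups from the sets with $y>1/\varepsilon$ and those with $y<-1/\varepsilon$. Within each of these, all sets agree outside a set of measure at most $A\varepsilon$, so $\beta_n\le An\varepsilon$.

The logarithm of the number of groups is $o(n^{1/2})$, and $e_n\le1$. Lemma 2.4 gives $\limsup_nn^{-1/2}\beta_n(\mathscr C)\le C(1+A)\delta$. Let $\delta\to0$ and apply Theorem 4.1. The converse is part of that theorem. □

## 5. The Law of the Iterated Logarithm

Let $Lx=1\vee\ln x$, $L_2x=L(Lx)$, $a_n=(nL_2n)^{1/2}$ and $S_n=n(P_n-P)$.

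**5.1. Theorem.** *Let $\mathscr F\subset\mathscr L_2(P)$ be countable, with finite envelope $F$ and $\sup_f|Pf|<\infty$. Then $\mathscr F\in\mathrm{CLIL}(P)$ (respectively $\mathrm{BLIL}(P)$) if and only if*

(i) $P(F^2/L_2F)<\infty$,

(ii) $\mathscr F$ *is totally bounded (respectively bounded) in* $L_2(P)$*, and*

(iii) $K_n(\mathscr F)+\beta_n(\mathscr F)=o(a_n)$ *(respectively* $O(a_n)$*).*

*Proof.* We use the theorem of Ledoux and Talagrand (1988; see their 1989 paper for countable classes of functions). It states that the compact (bounded) LIL is equivalent to (i), (ii) and the random condition that $\|S_n\|_{\mathscr F}/a_n$ tend to zero (be bounded) in probability.

Assume (i). For each $\eta>0$ and large $n$,

$$nP(F;F>\eta a_n)\le\frac{nL_2(\eta a_n)}{\eta a_n}\,P\big(F^2/L_2F;\,F>\eta a_n\big)=o(a_n).$$

So $E\max_{i\le n}F(X_i)\le e_n=o(a_n)$. By symmetrization and Hoffmann-Jørgensen's inequality, the random condition is then equivalent to $E\|S_n\|_{\mathscr F}=o(a_n)$ (respectively $O(a_n)$). Moreover

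$$\tfrac12E\|S_n\|_{\mathscr F}\le R_n\le2E\|S_n\|_{\mathscr F}+n^{1/2}\sup_f|Pf| .$$

Corollary 3.3 now shows that the random condition is equivalent to (iii). □

The normalization $a_n=n$ gives the law of large numbers.

**5.2. Theorem.** *Let $\mathscr F\subset\mathscr L_1(P)$ be countable, with finite envelope $F$ and $\sup_f|Pf|<\infty$. Then $\|P_n-P\|_{\mathscr F}\to0$ a.s. if and only if $PF<\infty$, $\mathscr F$ is totally bounded in $L_1(P)$, and $\beta_n(\mathscr F)=o(n)$. For a countable class of sets $\mathscr C$, this holds if and only if $\operatorname{rank}_\varepsilon\mathscr C<\infty$ for every $\varepsilon>0$.*

*Proof.* The a.s. convergence is equivalent to $R_n=o(n)$ (van der Vaart and Wellner 1996, Sect. 2.4). Clearly $e_n=o(n)$ if and only if $PF<\infty$. Also, $K_n=o(n)$ if and only if $\mathscr F$ is totally bounded in $L_1(P)$. In one direction take for $\mathscr G$ a finite set of bounded functions; in the other, note that $\omega(\mathscr G)<\infty$ makes $\mathscr G$ totally bounded. The first statement follows from Corollary 3.3.

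For sets, Proposition 4.3 shows that $\beta_n=o(n)$ exactly when all the ranks are finite. It remains to see that this forces total boundedness. Suppose $C_1,C_2,\dots$ satisfy $P(C_i\triangle C_k)\ge\delta$ for $i\ne k$. By Fatou's lemma, $\limsup_i(C_i\triangle C_{i+1})$ has measure at least $\delta$. Each of its points splits the family into two infinite subfamilies with the same separation. By induction, such a family has infinite $\varepsilon$-rank for every $\varepsilon<\delta$. □
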